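# Blurred and pinned edges in total variation regularized electrical impedance tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation regularization is used in electrical impedance tomography (EIT) to obtain piecewise constant reconstructions. We determine which inclusions it can produce in the nonlinear problem. In the plane, a homogeneous Lipschitz inclusion without holes never occurs in a critical point if it conducts better than its homogeneous surroundings. This holds for all data, electrodes and regularization parameters. The obstruction comes from conformal maps, and it is the only one: in any dimension, a conductivity made of smooth inclusions without holes satisfies the source condition for some electrode array if and only if no conductive inclusion is conformally a ball. In that case, for fine arrays, we prove local linear convergence of the relaxed Gauss–Newton method, even with zero proximal parameter. However, the edges are then pinned: every shape in an open set carries an attracting local minimiser, although none of these shapes is stationary under deformations.

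## 1 Introduction

A conductivity $\sigma$ with sharp interfaces is commonly reconstructed from electrode measurements $y$ by solving

$$
\min_{\sigma\in V}\ J(\sigma):=\frac12\|Y(\sigma)-y\|^2+\alpha\,\mathrm{TV}(\varphi(\sigma)),
\qquad V:=\{\sigma\in BV(\Omega)\mid m\le\sigma\le M\}. \tag{1.1}
$$

Here $Y$ is the forward operator, $\alpha>0$, and $0<m<M$. The parametrisation $\varphi$ is smooth with $\varphi'>0$. It is the identity unless stated otherwise.

Jauhiainen, Kuusela, Seppänen and Valkonen [18] solve a discretisation of (1.1) by a relaxed proximal Gauss–Newton method, and prove that the iterates approach a set of critical points. To justify dropping the proximal term, they impose a strict complementarity condition, motivated by the expectation that the critical points are piecewise constant. This raises two questions. Which piecewise constant conductivities can be critical points at all? And what does the iteration do near them?

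We answer both questions for separated inclusions without holes in the undiscretised problem. An inclusion is *conductive* if its value exceeds that of the background, and *resistive* otherwise.

1. In the plane, no critical point has a conductive inclusion with a jump along its whole boundary. If $M<4m$, this requires no regularity of the inclusion or of its surroundings (Theorem 2.5).
2. Smooth planar inclusions can occur precisely when they are all resistive. In higher dimensions, precisely the conductive balls are excluded. With $\varphi=\log$, all planar inclusions are excluded (Theorem 3.1 and Corollary 3.3).
3. Where sharp inclusions can occur, the Gauss–Newton method has an infinite-dimensional family of spurious attractors (Theorem 4.2).

A formal calculation explains the asymmetry. Let $\sigma$ be radial and equal to $s$ on a disc. For the Fourier mode $n$, the quantity $Z=\sigma r\partial_ru/(nu)$ equals $s$ in the disc and satisfies $r\partial_rZ=n(\sigma-Z^2/\sigma)$. To first order, a thin transition layer therefore affects *all* modes through the single number $\int(\sigma-s^2/\sigma)\,dr/r$. The integrand is increasing and concave in $\sigma$. Blurring the jump raises the integral at no first-order cost in total variation, and moving the edge towards the better conductor restores it. This move shortens the edge exactly when the disc is conductive.

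### Total variation and source conditions

For linear forward operators with finitely many measurements, total variation regularization always has a piecewise constant solution [4, 5]. Convergence rates [6, 26], convergence of level lines [8], and recovery of the number and shapes of inclusions [10] are derived from *source conditions*. The theory in [10] concerns linear operators with $C^1$ kernels.

We use the level-set arguments of [7, 8]. The new feature of EIT is that the kernel of $Y'(\sigma)$ jumps wherever $\sigma$ does, in a way dictated by the transmission conditions.

### Electrical impedance tomography

Dobson and Santosa [11] introduced total variation for the linearised problem. It has since become a standard regulariser in EIT [3, 15, 18], and convergence results for vanishing noise and mesh size are available [17, 23]. Practical shortcomings in edge recovery motivated the Mumford–Shah approach of [19]. In optimal design, differentiation with respect to a coefficient is well known to differ from differentiation with respect to an interface [1]. To our knowledge, the total variation source condition has been neither verified nor refuted for inclusions in the nonlinear EIT problem.

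### Organization

Section 2 introduces the model and proves the planar obstruction. Section 3 characterises the source condition in all dimensions, and Section 4 applies this to the relaxed Gauss–Newton method. Two technical lemmas are proved in Appendices A and B. The letter $K$ denotes a constant that may change between occurrences.

## 2 Edge properties of the critical points

### 2.1 Forward model and source condition

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded smooth domain. An *electrode array* consists of $L\ge2$ non-empty open sets $e_k\subset\partial\Omega$ and contact impedances $\zeta_k>0$. The closures of the $e_k$ are disjoint and do not cover $\partial\Omega$. Put $\eta:=\sum_k\zeta_k^{-1}1_{e_k}$, and identify $U\in\mathbb R^L$ with $\sum_kU_k1_{e_k}$.

As in [18], we use the complete electrode model with potential excitations. The potential $u\in H^1(\Omega)$ solves

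$$
\int_\Omega\sigma\nabla u\cdot\nabla v+\int_{\partial\Omega}\eta\,(u-U)v=0\qquad(v\in H^1(\Omega)). \tag{2.1}
$$

Let $u_k$ be the solution for the $k$th unit vector. The electrode currents of $u_1,\dots,u_L$ form a matrix $Y(\sigma)$ in the space $\mathbb S$ of symmetric matrices with zero row sums. We take $y\in\mathbb S$ and give $\mathbb S$ an arbitrary inner product, which accounts for noise weights. The map $Y$ is analytic on the uniformly positive functions in $L^\infty(\Omega)$. For $\sigma,\sigma+h\in V$, the energy estimate gives

$$
[Y'(\sigma)h]_{jk}=\int_\Omega h\,\nabla u_j\cdot\nabla u_k,
\qquad
\|Y(\sigma+h)-Y(\sigma)-Y'(\sigma)h\|\le K\sum_k\int_\Omega h^2|\nabla u_k|^2. \tag{2.2}
$$

Thus the range of $Y'(\sigma)^*$ is the span of the products $\nabla u_j\cdot\nabla u_k$.

**Definition 2.1.** A function $G=Y'(\sigma)^*C/\varphi'(\sigma)$ with $C\in\mathbb S$ is a *certificate* for $\sigma\in V$ if $\varphi(\sigma)$ minimises $\mathrm{TV}(v)+\int_\Omega Gv$ over $v\in\varphi(V)$. The *source condition* holds if a certificate exists. We call $\sigma$ *critical* if $C=(Y(\sigma)-y)/\alpha$ gives a certificate.

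Every local minimiser of $J$ in the $L^\infty$ norm is critical. The source condition holds if and only if $\sigma$ is critical for some data.

We write $P(E)$ for the perimeter of $E$ in $\Omega$.

**Lemma 2.2.** *If $G$ is a certificate, then for every $\theta\in(m,M]$ the set $E_\theta:=\{\sigma\ge\theta\}$ minimises $P(E)+\int_EG$ over $E\subset\Omega$.*

*Proof.* By the coarea formula, $\mathrm{TV}(v)+\int G\,(v-\varphi(m))$ is the integral of this set functional over the superlevel sets of $v$. Comparison with functions taking only the values $\varphi(m)$ and $\varphi(M)$ proves the claim for almost every $\theta$. Approximating $\theta$ from below and using lower semicontinuity proves it for all $\theta$. ∎

### 2.2 Conductive inclusions in the plane

We write $\nu$ for the outer normal of an inclusion, $\tau$ for its unit tangent when $d=2$, and $\kappa$ for the sum of its principal curvatures, positive for balls. The superscripts "in" and "out" denote one-sided traces.

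Let $D\subset\mathbb R^2$ be a $C^{1,1}$ Jordan domain, and let $\psi$ be a Riemann map from the unit disc onto $D$. By the Kellogg–Warschawski theorem, $\psi'$ is continuous and non-zero on the closed disc. Let $\omega$ be the image on $\partial D$ of the measure $|\psi'|^2d\theta$.

**Lemma 2.3.** *If $u,v\in C^1(\overline D)$ are harmonic, then*

$$
\int\partial_\tau u\,\partial_\tau v\,d\omega=\int\partial_\nu u\,\partial_\nu v\,d\omega. \tag{2.3}
$$

*Moreover, the moments $\kappa_j:=\int_0^{2\pi}e^{ij\theta}(\kappa\circ\psi)|\psi'|^2d\theta$ satisfy $\kappa_0>|\kappa_1|$. In particular, $\int\kappa\,d\omega>0$, whether or not $D$ is convex.*

*Proof.* After composition with $\psi$, (2.3) becomes the same identity on the unit circle with the measure $d\theta$. There it follows from Parseval's formula.

The function $\arg\psi'$ is Lipschitz on the circle, so its conjugate function has a square integrable derivative. Hence so does $f:=\sqrt{\psi'}=\sum_{n\ge0}f_ne^{in\theta}$. From $(\kappa\circ\psi)|\psi'|=1+\partial_\theta\arg\psi'$ we obtain

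$$
(\kappa\circ\psi)|\psi'|^2=|f|^2+2\operatorname{Im}(\bar f\,\partial_\theta f).
$$

Therefore $\kappa_0=2\pi\sum(2n+1)|f_n|^2$ and $\kappa_1=2\pi\sum(2n+2)f_n\bar f_{n+1}$. It follows that

$$
\kappa_0-|\kappa_1|\ge2\pi\sum_{n\ge0}(n+1)\bigl(|f_n|-|f_{n+1}|\bigr)^2.
$$

This is positive because $f\ne0$ and $f_n\to0$. ∎

**Assumption 2.4.** We have $d=2$, $\varphi=\mathrm{id}$, and $\sigma\in V$. There are a Jordan domain $D$, an open set $O$ with $\overline D\subset O\subset\Omega$, and a number $s$ such that

- (a) $\sigma=s$ a.e. in $D$, and $\sigma<s$ a.e. in $O\setminus D$;
- (b) $\nabla u_k\in L^p_{\rm loc}(O)$ for some $p>4$ and all $k$.

We call a domain satisfying (a) a *peak*. Condition (b) is automatic in each of the following cases.

- *The contrast in $O$ is below four*, in particular if $M<4m$. Indeed, if $\sup_O\sigma/\inf_O\sigma=Q^2$, then gradients of solutions lie in $L^p_{\rm loc}(O)$ for all $p<2Q/(Q-1)$ [20].
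- *$D$ is Lipschitz and $\sigma$ is constant in $O\setminus D$*, with any contrast. The nontangential maximal functions of $\nabla u_k$ on both sides then belong to $L^q(\partial D)$ for some $q>2$ [13, 14]. In the plane this implies $\nabla u_k\in L^{2q}_{\rm loc}(O)$.

**Theorem 2.5.** *Suppose Assumption 2.4 holds and $\sigma$ satisfies the source condition. Then $\partial D$ is of class $C^{1,1}$, and it contains a non-empty open arc on which $\sigma^{\rm out}=s$ almost everywhere.*

*In particular, for any data, electrode array and $\alpha>0$:*

1. *No critical point equals $s$ on a Lipschitz Jordan domain $D\Subset\Omega$ and a constant $t<s$ around it.*
2. *If $M<4m$, no critical point jumps along the whole boundary of a peak, and no critical point with finitely many values has a peak.*

*Proof.* Let $G=\sum c_{jk}\nabla u_j\cdot\nabla u_k$ be a certificate, and put $\Gamma:=\partial D$. By Lemma A.1, $\Gamma$ is of class $C^1$. The same lemma shows that $\partial_\tau u_k$ and $\sigma\partial_\nu u_k$ have continuous traces on $\Gamma$, which agree from both sides and are attained uniformly in the mean square sense. Define on $\Gamma$ the continuous functions

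$$
a:=\sum c_{jk}(\sigma\partial_\nu u_j)(\sigma\partial_\nu u_k),
\qquad
b:=\sum c_{jk}\,\partial_\tau u_j\,\partial_\tau u_k.
$$

A layer of width $r$ around $\Gamma$ can be covered by $O(1/r)$ discs of radius $2r$ centred on $\Gamma$. Hence Lemma A.1 and the trace theorem for $BV$ show that $G$ has the one-sided traces

$$
G^{\rm in}=b+\frac a{s^2},\qquad G^{\rm out}=b+\frac a{(\sigma^{\rm out})^2}, \tag{2.4}
$$

in the sense of $L^1$ means over thin layers.

Locally, $E_s=D=\{x_2<f(x_1)\}$. In Lemma 2.2, compare this set with the subgraphs of $f\pm r\xi$, where $\xi\ge0$ is a test function. Dividing by $r$ and letting $r\searrow0$ gives

$$
\int\xi\,G^{\rm in}dx_1\le-\int\frac{f'\xi'}{\sqrt{1+f'^2}}\,dx_1\le\int\xi\,G^{\rm out}dx_1.
$$

The distributional curvature is therefore bounded. Thus $\Gamma$ is $C^{1,1}$, and almost everywhere

$$
b+\frac a{s^2}\le-\kappa\le b+\frac a{(\sigma^{\rm out})^2}. \tag{2.5}
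$$

The $u_k$ are harmonic in $D$. By the mean value property and Lemma A.1, they belong to $C^1(\overline D)$. Identity (2.3) gives $\int b\,d\omega=s^{-2}\int a\,d\omega$. Integrating the first inequality of (2.5) and using Lemma 2.3, we get

$$
\frac2{s^2}\int a\,d\omega\le-\int\kappa\,d\omega<0.
$$

So $a<0$ on an open arc. On this arc, (2.5) forces $\sigma^{\rm out}\ge s$. The reverse inequality holds because $D$ is a peak.

Statements 1 and 2 follow from the two cases listed after Assumption 2.4. ∎

**Remark 2.6 (Other measurement models).** The proof uses only that the $u_k$ solve the conductivity equation in $O$. It applies unchanged to current injection, partial data, unknown contact impedances, and any differentiable data term.

### 2.3 Failure of exact recovery

A *phantom* is a conductivity

$$
\sigma=t+\sum_i(s_i-t)1_{D_i},\qquad t,s_i\in(m,M),\quad s_i\ne t,
$$

with finitely many inclusions $D_i$, and at least one. These are domains with smooth connected boundaries $\Gamma_i$ and disjoint closures contained in $\Omega$. We put $D:=\bigcup D_i$ and $\Gamma:=\bigcup\Gamma_i$. The connected sets $D_i$ and $\Omega\setminus\overline D$ are the *phases*.

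The next lemma has a counterpart for point electrodes in [9].

**Lemma 2.7.** *Let $d=2$, and let $\sigma$ be constant or a phantom, possibly with Lipschitz inclusions. Then the products $\nabla u_j\cdot\nabla u_k$, $j\le k<L$, are linearly independent on every non-empty open subset of the background.*

*Proof.* For a solution $u$ of (2.1), the function $F_u:=\partial_1u-i\partial_2u$ is holomorphic in the background. On a gap between electrodes, $F_u\tau$ is real. Hence $F_u+iF_v=0$ implies that $F_u$ and $F_v$ vanish on the gap, and so throughout the background. By (2.1), both excitations are then constant. Consequently the functions $F_k:=F_{u_k}$, $k<L$, are independent over $\mathbb C$.

A relation between the products reads $\sum c_{jk}F_j\overline{F_k}=0$ with $c$ real and symmetric. Applying $\partial^n\bar\partial^l$ at one point gives $\sum c_{jk}F_j^{(n)}\overline{F_k^{(l)}}=0$ for all $n$ and $l$. The vectors $(F_j^{(n)})_{j<L}$ span $\mathbb C^{L-1}$, so $c=0$. ∎

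**Corollary 2.8.** *Let $\sigma^\dagger$ be a planar phantom, possibly with Lipschitz inclusions, at least one of which is conductive. For every electrode array, there are $\sigma\in V$ arbitrarily close to $\sigma^\dagger$ in $L^\infty$ with*

$$
Y(\sigma)=Y(\sigma^\dagger)\qquad\text{and}\qquad\mathrm{TV}(\sigma)<\mathrm{TV}(\sigma^\dagger).
$$

*If $\alpha\to0$ and $\|y-Y(\sigma^\dagger)\|^2/\alpha\to0$, no sequence of global minimisers of (1.1) converges to $\sigma^\dagger$ in $L^1$.*

*Proof.* Suppose the first claim fails. By Lemma 2.7, $Y'(\sigma^\dagger)$ maps some finite-dimensional space $\mathcal T\subset C_c^\infty(\Omega\setminus\overline D)$ isomorphically onto $\mathbb S$.

Take $v\in V$ with $Y'(\sigma^\dagger)(v-\sigma^\dagger)=0$. For small $r>0$, the implicit function theorem gives $h_r\in\mathcal T$ of size $O(r^2)$ such that $\sigma^\dagger+r(v-\sigma^\dagger)+h_r$ has the same data as $\sigma^\dagger$. This conductivity lies in $V$ because $t\in(m,M)$. Convexity and the limit $r\searrow0$ yield $\mathrm{TV}(v)\ge\mathrm{TV}(\sigma^\dagger)$.

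The convex function

$$
Z\mapsto\inf\{\mathrm{TV}(v)\mid v\in V,\ Y'(\sigma^\dagger)(v-\sigma^\dagger)=Z\}
$$

is thus equal to $\mathrm{TV}(\sigma^\dagger)$ at $0\in\mathbb S$, and it is finite nearby. It has a subgradient $-C$ at $0$. Then $Y'(\sigma^\dagger)^*C$ is a certificate, contrary to Theorem 2.5.

For the second claim, compare the minimisers $\sigma_\alpha$ with one $\sigma$ from the first claim. This gives $\limsup\mathrm{TV}(\sigma_\alpha)<\mathrm{TV}(\sigma^\dagger)$, and lower semicontinuity finishes the proof. ∎

## 3 Characterisation of the source condition

We now allow any $d\ge2$ and any $\varphi$. Call an inclusion of a phantom *round* if $d=2$, or if $d\ge3$ and it is a ball. By the theorems of Riemann and Liouville, these are exactly the conformal images of a ball. Define

$$
\rho(s,t):=\frac{\varphi'(s)}{\varphi'(t)}\cdot\frac{2d-3+s^2/t^2}{2d-2}. \tag{3.1}
$$

A sequence of arrays is *refining* if the largest electrode diameter tends to zero and the functions $\eta_n$ converge weakly-$*$ in $L^\infty(\partial\Omega)$ to a continuous $\eta_\infty>0$. Evenly spaced electrodes that cover a fixed fraction of the boundary and have a fixed contact impedance are an example.

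**Theorem 3.1.** *Let $\sigma$ be a phantom.*

1. *If $\rho(s_i,t)>1$ for some round inclusion, the source condition fails for every electrode array.*
2. *If $\rho(s_i,t)<1$ for every round inclusion, the source condition holds for all but finitely many arrays of any refining sequence.*

### 3.1 Constraints on the certificates

Let $\delta$ be the signed distance to $\Gamma$, negative in $D$. Fix a small smooth neighbourhood $O=\{\delta<\delta_0\}\Subset\Omega$ of $\overline D$. Let $\mathcal X$ be the space of $g\in L^d(\Omega)$ that are uniformly continuous on $D$ and on $O\setminus\overline D$, with

$$
\|g\|_{\mathcal X}:=\|g\|_{L^\infty(O)}+\|g\|_{L^d(\Omega)}.
$$

We use the following standard regularity estimates; see [21] for those at the interface. Suppose that a uniformly elliptic coefficient, possibly matrix-valued, is Lipschitz on each phase, and that the Neumann data are bounded. Then $\nabla u$ is bounded in $L^p(\Omega)$ for all $p<\infty$, and in a Hölder norm on $D$ and on $O\setminus\overline D$. For (2.1), the maximum principle bounds the Neumann data. Under uniform bounds of this kind, interpolation gives:

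**(R)** Convergence of solutions in $H^1(\Omega)$ implies convergence of the products of their gradients in $\mathcal X$.

On $\Gamma_i$, with $s=s_i$, define

$$
Tg:=\frac{2t^2g^{\rm out}-(s^2+t^2)g^{\rm in}}{t^2-s^2}\qquad(g\in\mathcal X).
$$

If $g=\nabla u\cdot\nabla v$ for two solutions, the transmission conditions give

$$
Tg=\nabla u^{\rm in}\cdot(I-2\nu\otimes\nu)\nabla v^{\rm in}. \tag{3.2}
$$

For $d=2$ and a real trigonometric polynomial $p$ of degree at most one, put

$$
\ell_p(g):=\int_{\Gamma_i}(p\circ\psi^{-1})\,Tg\,d\omega.
$$

For $d\ge3$, a *conformal Killing field* is a solution of $\nabla X+\nabla X^T=\frac2d(\operatorname{div}X)I$. Its divergence is affine. For such a field that is normal to $\Gamma_i$, put

$$
\ell_X(g):=\int_{\Gamma_i}(X\cdot\nu)\,Tg-\Bigl(1-\frac2d\Bigr)\int_{D_i}g\operatorname{div}X.
$$

The functional $\ell_1$ vanishes on products of gradients by (2.3). So does $\ell_X$, by Rellich's identity for harmonic functions,

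$$
\operatorname{div}\bigl(|\nabla u|^2X-2(X\cdot\nabla u)\nabla u\bigr)=|\nabla u|^2\operatorname{div}X-2\nabla u\cdot(\nabla X)\nabla u. \tag{3.3}
$$

The next lemma, proved in Appendix B, says that there are no constraints of any other kind.

**Lemma 3.2.** *For a refining sequence with forward operators $Y_n$, let $\mathcal G$ be the closed subspace of those $g\in\mathcal X$ whose distance to the range of $Y_n'(\sigma)^*$ tends to zero. Every continuous linear functional that vanishes on $\mathcal G$ is a sum, over the round inclusions, of functionals $\ell_p$ if $d=2$ and $\ell_X$ if $d\ge3$. If the functional is non-zero, so is its surface term.*

### 3.2 Proof of Theorem 3.1

Write $\varepsilon_i:=\operatorname{sign}(s_i-t)$. Varying the values of $\sigma$ on the phases shows that a certificate must satisfy

$$
\int_{D_i}G=-\varepsilon_iP(D_i),\qquad\int_\Omega G=0. \tag{3.4}
$$

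For any $G\in\mathcal X$ satisfying (3.4), define $\lambda^{\rm in}$ and $\lambda^{\rm out}$ on $\Gamma_i$ by

$$
G^{\rm in}=-\varepsilon_i(\kappa+\lambda^{\rm in}),\qquad G^{\rm out}=-\varepsilon_i(\kappa-\lambda^{\rm out}). \tag{3.5}
$$

Put $g:=\varphi'(\sigma)G$ and $q:=(s^2+t^2)\varphi'(s)/(2t^2\varphi'(t))$. Substitution gives

$$
Tg=\frac{2\varepsilon_it^2\varphi'(t)}{t^2-s^2}\bigl(\lambda^{\rm out}+q\lambda^{\rm in}-(1-q)\kappa\bigr). \tag{3.6}
$$

If $d=2$, then $q=\rho(s,t)$. The equation $\ell_1(g)=0$ is therefore equivalent to

$$
\int_{\Gamma_i}(\lambda^{\rm out}+q\lambda^{\rm in})\,d\omega=(1-\rho(s,t))\int_{\Gamma_i}\kappa\,d\omega. \tag{3.7}
$$

If $d\ge3$ and $D_i=B(0,R)$, take $X(x)=x$. By (3.4),

$$
\ell_X(g)=R\int_{\Gamma_i}Tg+(d-2)\varepsilon_i\varphi'(s)P(D_i).
$$

Since $\kappa=(d-1)/R$ and

$$
\rho(s,t)=q+\frac{(d-2)(t^2-s^2)\varphi'(s)}{2(d-1)t^2\varphi'(t)},
$$

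the equation $\ell_X(g)=0$ is again equivalent to (3.7), now with $\omega$ the surface measure.

**Necessity.** Let $G$ be a certificate. Apply Lemma 2.2 at a level between $s_i$ and $t$, and move $\Gamma_i$ inwards or outwards. As in (2.5), this gives $\lambda^{\rm in},\lambda^{\rm out}\ge0$. For a round inclusion, (3.7) and $\int\kappa\,d\omega>0$ then imply $\rho(s_i,t)\le1$.

**Sufficiency.** We construct a vector field that calibrates $\sigma$, and approximate its divergence by electrode data.

*Step 1: the field.* Choose a smooth function $\lambda>0$ on each $\Gamma_i$ as follows.

- If $D_i$ is not round, take $\lambda=1$.
- If $d\ge3$ and $D_i$ is a ball, take $\lambda=(1-\rho)\kappa$.
- If $d=2$, put $\xi:=\kappa_1/\kappa_0$, so that $|\xi|<1$ by Lemma 2.3. Define $\lambda$ by
$$
(\lambda\circ\psi)|\psi'|^2=(1-\rho)\frac{\kappa_0}{2\pi}\,\frac{1-|\xi|^2}{|e^{i\theta}-\xi|^2}.
$$

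In the last case, the Poisson formula shows that $\lambda\,d\omega$ and $(1-\rho)\kappa\,d\omega$ have the same Fourier moments of orders $0$ and $\pm1$.

Put $\lambda^{\rm out}:=\vartheta\lambda$ and $\lambda^{\rm in}:=(1-\vartheta)\lambda/q$ with $\vartheta\in(0,1)$. For use in Section 4, take $\vartheta$ so small that

$$
s_i\lambda^{\rm in}>t\lambda^{\rm out}. \tag{3.8}
$$

Extend these functions constantly along normals. Choose a Lipschitz function $\chi$ that is smooth up to $\Gamma$ on either side and supported in a thin tube around $\Gamma$ inside $O$. Near $\Gamma$, let it equal $1-\lambda^{\rm in}|\delta|$ inside and $1-\lambda^{\rm out}|\delta|$ outside. We can arrange that $0\le\chi\le1-c|\delta|$ on $\Omega$ for some $c>0$, and that $\chi$ is radial near each ball when $d\ge3$.

Set $z:=-\varepsilon_i\chi\nabla\delta$ near $\Gamma_i$, and $z:=0$ elsewhere. Then $G_0:=\operatorname{div}z$ satisfies (3.4) and (3.5). Integration by parts gives

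$$
\mathrm{TV}(v)+\int_\Omega G_0v\ge cN(v),\qquad N(v):=\int_\Omega|\delta|\,d|\mathrm Dv|\qquad(v\in BV(\Omega)). \tag{3.9}
$$

*Step 2: stability.* Let $\Pi v$ be the function that equals the mean of $v$ on each phase. On a bounded Lipschitz domain $A$, the $L^1$ distance of $v$ from its mean is at most $K\int_A\operatorname{dist}(\cdot,\partial A)\,d|\mathrm Dv|$ [2]. Apply this on each phase, and the Sobolev inequality on $\Omega\setminus\overline O$. We obtain

$$
|v|_*:=\|v-\Pi v\|_{L^1(O)}+\|v-\Pi v\|_{L^{d/(d-1)}(\Omega\setminus O)}\le KN(v). \tag{3.10}
$$

If $G$ satisfies (3.4), then $G-G_0$ has zero mean on each phase. Hence $|\int(G-G_0)v|\le\|G-G_0\|_{\mathcal X}|v|_*$. By (3.9) and (3.10), there are $r_0,c_0>0$, independent of the array, such that (3.4) and $\|G-G_0\|_{\mathcal X}<r_0$ imply

$$
\mathrm{TV}(v)+\int_\Omega Gv\ge c_0|v|_*\qquad(v\in BV(\Omega)). \tag{3.11}
$$

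By (3.4), the left-hand side vanishes at $v=\varphi(\sigma)$. So any such $G$ of the form $Y'(\sigma)^*C/\varphi'(\sigma)$ is a certificate.

*Step 3: approximation.* The function $g_0:=\varphi'(\sigma)G_0$ is annihilated by all the functionals of Lemma 3.2. For $d=2$, this follows from (3.6) and the choice of $\lambda$. For a ball centred at the origin, $g_0$ is radial near the ball and $\operatorname{div}X$ is affine. Hence $\ell_X(g_0)$ is a multiple of its value for $X(x)=x$, which vanishes by (3.7). The Hahn–Banach theorem now gives $g_0\in\mathcal G$.

By the last assertion of Lemma 3.2, no non-trivial combination of the integrals over the phases annihilates $\mathcal G$. Thus $\mathcal G$ contains finitely many functions whose vectors of phase integrals form a basis. Approximate these functions and $g_0$ from the range of $Y_n'(\sigma)^*$, and use the former approximations to correct the phase integrals of the latter. For large $n$, this gives $C_n$ such that $G_n:=Y_n'(\sigma)^*C_n/\varphi'(\sigma)$ satisfies (3.4), and $G_n\to G_0$ in $\mathcal X$. Step 2 finishes the proof. ∎

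Step 3 also shows that, for large $n$, the operator $Y_n'(\sigma)$ is injective on the space $\mathcal P$ of functions that are constant on each phase.

### 3.3 Choice of parametrisation

**Corollary 3.3.**

1. *For $\varphi=\mathrm{id}$, a phantom is a critical point for some array and some data if and only if it has no conductive round inclusion.*
2. *For $\varphi=\log$ and $d=2$, no phantom is ever a critical point.*
3. *For any $\varphi$ and $s\ne t$, at least one of the following never occurs in a critical phantom: a round inclusion of value $s$ in the background $t$, or a round inclusion of value $t$ in the background $s$.*

*Proof.* In the first case, $\rho(s,t)-1$ has the sign of $s-t$. In the second, $\rho(s,t)=\frac12(s/t+t/s)>1$. In the third, $\rho(s,t)\rho(t,s)>1$, because $s^2/t^2+t^2/s^2>2$. ∎

**Remark 3.4 (A known background).** For a given $t$, the obstruction can be removed. The choice $\varphi'(s)=e^{-(s/t-1)^2}/(2d-3+s^2/t^2)$ gives $\rho(s,t)<1$ for all $s\ne t$.

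## 4 Application to the relaxed Gauss–Newton method

We return to $\varphi=\mathrm{id}$. With a proximal parameter $\beta\ge0$, a relaxation parameter $w\in(0,1]$, and exactly solved subproblems, the method of [18] reads

$$
\begin{aligned}
v^k&\in\operatorname*{arg\,min}_{v\in V}\ \frac12\|Y(\sigma^k)+Y'(\sigma^k)(v-\sigma^k)-y\|^2+\alpha\mathrm{TV}(v)+\frac\beta2\|v-\sigma^k\|_{L^2}^2,\\
\sigma^{k+1}&:=(1-w)\sigma^k+wv^k.
\end{aligned} \tag{4.1}
$$

Each subproblem is solved over all of $V$, so it is free to place edges anywhere.

**Definition 4.1.** A phantom $\hat\sigma$ is a *trap* if the following hold.

- (a) It is a strict local minimiser of $J$ in the $L^\infty$ norm.
- (b) For each $\beta\ge0$ and $w\in(0,1]$, the iteration (4.1) is uniquely defined and converges linearly to $\hat\sigma$ from every $\sigma^0$ close enough to it. Distances are measured in the space $\mathcal Z$ of functions that are Lipschitz on each phase of $\hat\sigma$.
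- (c) Some smooth deformation of the inclusions decreases $J$ at first order.

By (c), a trap is not a global minimiser, nor even a local minimiser in $L^1$.

Fix a phantom $\sigma^\dagger$, with the notation of Section 3. Nearby phantoms are written $\sigma_{\Phi,c}:=c\circ\Phi^{-1}$. Here $c\in\mathcal P$, and $\Phi$ is a smooth diffeomorphism of $\Omega$ that equals the identity outside a compact subset of $O$. We give the maps $\Phi$ the $C^2$ topology.

**Theorem 4.2.** *Suppose $\sigma^\dagger$ has no conductive round inclusion. Then the following hold for all but finitely many arrays of any refining sequence.*

1. *For every small enough $\alpha>0$, there are a neighbourhood of the identity and a non-empty open set of data within $O(\alpha)$ of $Y(\sigma^\dagger)$ such that, for all $\Phi$ and $y$ in these sets, some $\sigma_{\Phi,c}$ is a trap.*
2. *Let $d=2$. For every phantom $\tilde\sigma$ in an open dense subset of a neighbourhood of $\sigma^\dagger$, there is $\alpha_0>0$ with the following property. Whenever $0<\alpha<\alpha_0$ and $\|y-Y(\tilde\sigma)\|<\alpha_0$, the set of $\Phi$ for which some $\sigma_{\Phi,c}$ is a trap has non-empty interior.*

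The second statement includes exact data.

*Proof.* **Step 1: uniformity.** Define $z_\Phi$ near $\Phi(\Gamma_i)$ by

$$
z_\Phi\circ\Phi:=-\varepsilon_i\chi\,\frac{(\nabla\Phi)^{-T}\nabla\delta}{|(\nabla\Phi)^{-T}\nabla\delta|}.
$$

This field equals $-\varepsilon_i\nu$ on $\Phi(\Gamma_i)$. Moreover, $(\operatorname{div}z_\Phi)\circ\Phi\to G_0$ uniformly as $\Phi\to\mathrm{id}$. By a change of variables, (3.9) and (3.10) hold for the deformed phases with uniform constants. After decreasing $r_0$ and $c_0$, we therefore have, for $\Phi$ near the identity:

**(S)** If $G$ satisfies (3.4) for the deformed phases and $\|G\circ\Phi-G_0\|_{\mathcal X}<r_0$, then (3.11) holds for these phases.

By (3.8), we may also assume that the functions defined from any such $G$ by (3.5) satisfy $s_i\lambda^{\rm in}>t\lambda^{\rm out}$ whenever $c$ is near $\sigma^\dagger$.

Take an array late enough in the sequence. By Section 3.2, there is $C^\dagger$ such that $Y'(\sigma^\dagger)^*C^\dagger$ meets the hypotheses of (S), and $Y'(\sigma^\dagger)$ is injective on $\mathcal P$. Apply (R) to the potentials pulled back by $\Phi$. This gives a bounded open neighbourhood $\mathcal W$ of $(\mathrm{id},\sigma^\dagger,C^\dagger)$ and a constant $c_1>0$ such that, for $(\Phi,c,C)\in\mathcal W$,

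$$
\|(Y'(\sigma_{\Phi,c})^*C)\circ\Phi-G_0\|_{\mathcal X}<r_0,
\qquad
\|Y'(\sigma_{\Phi,c})p\|\ge c_1\|p\|_{L^2}. \tag{4.2}
$$

Here $p$ is any function that is constant on the deformed phases.

Call $(\Phi,c)$ *balanced* if, with $C:=(Y(\sigma_{\Phi,c})-y)/\alpha$, we have $(\Phi,c,C)\in\mathcal W$ and $G:=Y'(\sigma_{\Phi,c})^*C$ satisfies (3.4). The latter condition says that $\partial_cJ(\sigma_{\Phi,c})=0$.

Steps 2–4 show that every balanced $\hat\sigma=\sigma_{\Phi,c}$ is a trap when $\alpha$ is below a threshold that is uniform over $\mathcal W$. In these steps, $\mathcal P$, $\Pi$ and $|\cdot|_*$ refer to the phases of $\hat\sigma$.

The Hessian of $J$ on $\mathcal P$ at $\hat\sigma$ is $B+S$, where $B$ represents $\|Y'(\hat\sigma)p\|^2$ and $S$ represents $\alpha\langle C,Y''(\hat\sigma)(p,p)\rangle$. By (4.2), for small $\alpha$,

$$
B>0\qquad\text{and}\qquad-\tfrac12B\le S\le\tfrac12B. \tag{4.3}
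$$

**Step 2: local minimality.** Let $\sigma=\hat\sigma+h\in V$ with $\|h\|_\infty$ small. Put $p:=\Pi h$ and write $Y(\sigma)-Y(\hat\sigma)=Y'(\hat\sigma)h+R$. The products of gradients are bounded in $\mathcal X$, so (2.2) and (4.2) give

$$
\|R\|\le K\bigl(\|p\|^2+\|h\|_\infty|h|_*\bigr),
\qquad
\|Y(\sigma)-Y(\hat\sigma)\|\ge\frac{c_1}2\|p\|-K|h|_*.
$$

We also have $|\sigma|_*=|h|_*\le K\|h\|_\infty$ and $\mathrm{TV}(\hat\sigma)+\int G\hat\sigma=0$. Using (S), we obtain

$$
\begin{aligned}
J(\sigma)-J(\hat\sigma)
&=\frac12\|Y(\sigma)-Y(\hat\sigma)\|^2+\alpha\langle C,R\rangle+\alpha\Bigl(\mathrm{TV}(\sigma)+\int_\Omega G\sigma\Bigr)\\
&\ge\Bigl(\frac{c_1^2}{16}-K\alpha\Bigr)\|p\|^2+\bigl(\alpha c_0-K\|h\|_\infty\bigr)|h|_*.
\end{aligned}
$$

This proves (a).

**Step 3: convergence.** Near $\hat\sigma$, the restriction of $\mathrm{TV}$ to $\mathcal P$ agrees with a linear functional. For $\sigma\in\mathcal Z$ near $\hat\sigma$, let $v(\sigma)$ minimise over $\mathcal P$ the subproblem (4.1) at $\sigma$, with $\mathrm{TV}$ replaced by this linear functional. The problem is a strictly convex quadratic one, even for $\beta=0$. Hence $v(\sigma)$ depends smoothly on $\sigma$, and $v(\hat\sigma)=\hat\sigma$. Its optimality condition says that

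$$
G_\sigma:=\alpha^{-1}\Bigl[Y'(\sigma)^*\bigl(Y(\sigma)+Y'(\sigma)(v(\sigma)-\sigma)-y\bigr)+\beta(v(\sigma)-\sigma)\Bigr]
$$

satisfies (3.4). By (R), $G_\sigma\circ\Phi\to G\circ\Phi$ in $\mathcal X$ as $\sigma\to\hat\sigma$ in $\mathcal Z$. So (S) applies to $G_\sigma$ when $\sigma$ is close to $\hat\sigma$.

It follows that the objective of (4.1) at any $v\in V$ exceeds its value at $v(\sigma)$ by at least

$$
\alpha c_0|v|_*+\frac12\|Y'(\sigma)(v-v(\sigma))\|^2.
$$

This vanishes only for $v=v(\sigma)$. Thus $v(\sigma)$ is the unique solution of the full subproblem.

Locally, the iteration is therefore the smooth map $\sigma\mapsto(1-w)\sigma+wv(\sigma)$ on $\mathcal Z$. Its derivative at $\hat\sigma$ leaves $\mathcal P$ invariant and induces $(1-w)I$ on $\mathcal Z/\mathcal P$. On $\mathcal P$, it equals

$$
I-w(B+\beta I)^{-1}(B+S).
$$

By (4.3), the eigenvalues of this operator lie in $[-\frac12,1)$. The derivative thus has spectral radius below one, and the map is a local contraction in an equivalent norm. This proves (b).

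**Step 4: the shape derivative.** For a smooth field $X$ with compact support in $O$,

$$
\frac{d}{dr}\Big|_{r=0}Y\bigl(\hat\sigma\circ(\mathrm{id}+rX)^{-1}\bigr)_{jk}
=\sum_i(s_i-t)\int_{\Gamma_i}(X\cdot\nu)\,\nabla u_j^{\rm in}\cdot\nabla u_k^{\rm out}, \tag{4.4}
$$

where the interfaces and values are those of $\hat\sigma$. This classical formula (compare [16]) follows by pulling back the energy and applying (3.3) in each phase.

By the transmission conditions, $\nabla u_j^{\rm in}\cdot\nabla u_k^{\rm out}$ is the mean of the inner and outer traces of $\nabla u_j\cdot\nabla u_k$ with weights $s_i$ and $t$. Adding the first variation of the perimeters and using (3.5), we find that the derivative of $J$ is

$$
-\alpha\sum_i|s_i-t|\int_{\Gamma_i}(X\cdot\nu)\,\frac{s_i\lambda^{\rm in}-t\lambda^{\rm out}}{s_i+t}.
$$

By Step 1, this is negative when $X\cdot\nu>0$. This proves (c).

**Step 5: persistence.** Fix a small $\alpha$. By (4.3) and the implicit function theorem, the equation $\partial_cJ=0$ has, near any balanced pair, a solution $c$ that depends continuously on $(\Phi,y)$. Since $\mathcal W$ is open, the resulting pairs remain balanced. The pair $(\mathrm{id},\sigma^\dagger)$ is balanced for $y=Y(\sigma^\dagger)-\alpha C^\dagger$. This proves statement 1.

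**Step 6: all nearby data.** Let $d=2$. Let $C(\Phi,c)$ be the matrix closest to $C^\dagger$ among those for which $Y'(\sigma_{\Phi,c})^*C$ satisfies (3.4). These affine conditions have full rank by (4.2). Hence $(\Phi,c,C(\Phi,c))\in\mathcal W$ for all $(\Phi,c)$ in an open neighbourhood $\mathcal U$ of $(\mathrm{id},\sigma^\dagger)$. Let $\mathcal U_0\subset\mathcal U$ be the open subset on which (4.4), as a function of $X$, maps onto $\mathbb S$.

We show that $\mathcal U_0$ is dense. Put $n:=\dim\mathbb S$. For the constant conductivity $t$, Lemma 2.7 and analyticity show that

$$
\det\bigl[(\nabla u_j\cdot\nabla u_k)(x_l)\bigr]_{j\le k<L,\ l\le n}\ne0
$$

for a dense set of tuples $(x_l)\in\Omega^n$. An arbitrarily small change of $\Phi$ makes the interface pass through such a tuple.

For this shape, consider the corresponding determinant of $\nabla u_j^{\rm in}\cdot\nabla u_k^{\rm out}$ as a function of the values $s_i\in(0,\infty)$. It is real-analytic, because the Schauder estimate for transmission problems makes the perturbation series of $\nabla u_k$ converge in a Hölder norm on the inclusions. It is non-zero when all $s_i=t$, and hence on a dense set of values. Where it is non-zero and all $s_i\ne t$, the map (4.4) is onto. This proves density.

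Now let $\tilde\sigma=\sigma_{\Phi,c}$ with $(\Phi,c)\in\mathcal U_0$. Choose fields $X_1,\dots,X_n$ whose images under (4.4) form a basis of $\mathbb S$, and put $\Phi_\xi:=(\mathrm{id}+\sum_l\xi_lX_l)\circ\Phi$. The equation

$$
Y(\sigma_{\Phi_\xi,c})-\alpha C(\Phi_\xi,c)=y
$$

is smooth in $(\xi,\alpha,y)$, and its $\xi$-derivative is invertible at $(0,0,Y(\tilde\sigma))$. It therefore has a small solution $\xi$ for all small $\alpha$ and all $y$ near $Y(\tilde\sigma)$. For $\alpha>0$, the pair $(\Phi_\xi,c)$ is balanced. Steps 2–5 now prove statement 2. ∎

**Remark 4.3 (Local exact recovery).** Restrict (a), for $\hat\sigma=\sigma^\dagger$, to conductivities with the same data as $\sigma^\dagger$. It follows that $\sigma^\dagger$ is a strict $L^\infty$-local minimiser of the total variation among them. For fine arrays, Corollary 2.8 is thus sharp: it fails when all the inclusions are smooth and resistive.

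## 5 Conclusions

Whether total variation regularization preserves an edge in nonlinear EIT depends on the sign of the contrast, the parametrisation, and the conformal geometry of the inclusion. For smooth separated inclusions without holes, the number $\rho$ in (3.1) decides the source condition except when it equals one. That exception does not occur for the conductivity parametrisation.

The strict complementarity used in [18] to remove the proximal term has the function space counterpart (3.11). It can hold in EIT, and it then gives linear convergence for every relaxation parameter in $(0,1]$. However, it is stable under changes of shape, so convergence of the iteration does not certify the position of an edge.

We have not bounded the number of electrodes needed, the width of the blurred layer, or the size of the basins of attraction. Inclusions with holes, rough peaks of contrast at least four, and the effect of discretisation on the traps remain open.

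## Appendix A. Traces of the fields at a peak

The idea is that nested smooth level lines make $\sigma$ nearly a laminate. Comparison with laminates is the method used in [21] for finitely many phases.

**Lemma A.1.** *Under the hypotheses of Theorem 2.5, $\Gamma=\partial D$ is of class $C^1$. Extend $(\tau,\nu)$ to a continuous orthonormal frame near $\Gamma$. For $u=u_k$, put $W:=(\nabla u\cdot\tau,\ \sigma\nabla u\cdot\nu)$. Then there is a continuous $W_0:\Gamma\to\mathbb R^2$ with*

$$
\lim_{r\searrow0}\ \sup_{x\in\Gamma}\ \frac1{r^2}\int_{B(x,r)}|W-W_0(x)|^2=0.
$$

*Proof.* **Level lines.** The certificate belongs to $L^{p/2}_{\rm loc}(O)$, and $p/2>2$. We apply the regularity theorem for sets of prescribed curvature [22, 25] to the minimisers of Lemma 2.2. On each compact subset of $O$, it gives $r_1,\gamma,K>0$ with the following property. In the disc of radius $r_1$ about any of its boundary points, each $E_\theta$ is a subgraph over its tangent line, with $C^{1,\gamma}$ norm at most $K$. The constants do not depend on $\theta$, because the flatness hypothesis of that theorem holds at a uniform scale: in the plane, all blow-up limits of such minimisers are half-planes.

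Since $E_s\cap O=D$ up to a null set, and $D$ is the interior of its closure, $\Gamma$ is of class $C^{1,\gamma}$.

**Approximation by a laminate.** Fix a point of $\Gamma$ as the origin, with the $x_2$-axis in the direction of $\nu$. Suppose that $\partial E_\theta$ meets the small square $Q_r=(-r,r)^2$ at a point with normal $\nu'$. In a disc of radius $R$, where $r\ll R\ll r_1$, the sets $E_s$ and $E_\theta$ differ from the half-planes $\{x\cdot\nu<0\}$ and $\{x\cdot\nu'<0\}$ by an area of at most $K(R^{2+\gamma}+rR)$. The two sets are nested, so

$$
|\nu-\nu'|\le K(R^\gamma+r/R).
$$

Take $R=r^{1/(1+\gamma)}$ and put $\gamma_1:=\gamma/(1+\gamma)$. In $Q_r$, the set $E_\theta$ then differs from a horizontal half-plane by an area of at most $Kr^{2+\gamma_1}$. Let $\bar\sigma(x_2)$ be the horizontal mean of $\sigma$ in $Q_r$. Integration over $\theta$ gives

$$
\int_{Q_r}|\sigma-\bar\sigma|\le Kr^{2+\gamma_1}. \tag{A.1}
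$$

**Comparison.** Freeze the frame, so that $W=(\partial_1u,\sigma\partial_2u)$. Let $v$ solve $\operatorname{div}(\bar\sigma\nabla v)=0$ in $B_{r/2}$ with the boundary values of $u$, and put $\overline W:=(\partial_1v,\bar\sigma\partial_2v)$. The energy estimate, Meyers' reverse Hölder inequality, and (A.1) give, for some $\gamma_2>0$,

$$
\int_{B_{r/2}}|W-\overline W|^2\le K\int_{B_{r/2}}|\sigma-\bar\sigma|^2|\nabla u|^2\le Kr^{2\gamma_2}\int_{B_r}|W|^2.
$$

Difference quotients in $x_1$ show that $\overline W_1$ solves the equation with coefficient $\bar\sigma$. Up to sign, $\overline W_2$ is the $x_1$-derivative of the stream function of $v$, so it solves the equation with coefficient $1/\bar\sigma$. De Giorgi's oscillation estimate applies to both components, with an exponent $\gamma_0>0$ that depends only on $m$ and $M$.

**Iteration.** Let $\operatorname{av}(r)$ be the mean of $W$ on $B_r$, and let $\operatorname{osc}(r)$ be its root mean square deviation from that mean. For $\vartheta\le1/4$, the preceding estimates give

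$$
\operatorname{osc}(\vartheta r)\le K\vartheta^{\gamma_0}\operatorname{osc}(r)+K\vartheta^{-1}r^{\gamma_2}\bigl(\operatorname{osc}(r)+|\operatorname{av}(r)|\bigr).
$$

We also have $|\operatorname{av}(\vartheta r)-\operatorname{av}(r)|\le\vartheta^{-1}\operatorname{osc}(r)$.

Fix $\vartheta$ with $K\vartheta^{\gamma_0}\le1/2$. When $r$ is replaced by $\vartheta r$, the quantity $|\operatorname{av}|+2\vartheta^{-1}\operatorname{osc}$ grows by a factor of at most $1+Kr^{\gamma_2}$. It therefore stays bounded along a geometric sequence of radii. Along this sequence, $\operatorname{osc}$ then decays geometrically, and $\operatorname{av}$ converges to a limit $W_0(x)$. All the estimates are uniform in $x\in\Gamma$.

Restoring the continuous frame adds an error that tends to zero uniformly. Finally, $W_0$ is continuous, being the uniform limit of the means of $W$ over $B(x,r)$. ∎

## Appendix B. Density of products of gradients

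We prove Lemma 3.2. Step 2 uses Runge approximation and Kelvin-transformed exponentials, following [12]. The Fourier calculation in Step 5 is that of the linearised anisotropic Calderón problem [24].

We repeatedly use the Runge–Walsh theorem: a function that is harmonic near a compact set with connected complement is a limit of harmonic polynomials on that set, together with all its derivatives. We extend $\sigma$ by $t$ outside $\Omega$.

**Step 1: from electrodes to arbitrary solutions.** Let $\operatorname{div}(\sigma\nabla u)=0$ near $\overline\Omega$, and put $f:=u+t\,\partial_\nu u/\eta_\infty$ on $\partial\Omega$. Let $U^{(n)}$ sample $f$ at one point of each electrode, and let $u^{(n)}$ be the corresponding solution of (2.1). Then

$$
\int_\Omega\sigma\nabla(u^{(n)}-u)\cdot\nabla v+\int_{\partial\Omega}\eta_n(u^{(n)}-u)v
=\int_{\partial\Omega}\bigl[\eta_n(U^{(n)}-u)-\eta_\infty(f-u)\bigr]v.
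$$

The forms on the left are uniformly coercive, since the $\eta_n$ are bounded and their integrals are bounded away from zero. The bracket tends weakly to zero in $L^2(\partial\Omega)$. Compactness of the trace gives $u^{(n)}\to u$ in $H^1(\Omega)$. By (R), $\mathcal G$ contains the product of the gradients of any two such solutions.

Let $\mu$ annihilate $\mathcal G$. By the Hahn–Banach and Riesz theorems, there are finite measures such that

$$
\mu(g)=\int_{\overline D}g^{\rm in}\,d\mu^{\rm in}+\int_{\overline\Omega\setminus D}g^{\rm out}\,d\mu^{\rm out}.
$$

For $h\in C^\infty(\overline D)$ harmonic in $D$, let $\tilde h$ be the decaying finite-energy solution of

$$
\operatorname{div}(\sigma\nabla\tilde h)=-\operatorname{div}((\sigma-t)\nabla h)\quad\text{in }\mathbb R^d.
$$

Its gradient is piecewise continuous, and $\|\tilde h\|_{W^{1,\infty}}\le K\|h\|_{C^2(\overline D)}$. The function $\mathcal Sh:=h+\tilde h$ solves the conductivity equation wherever $h$ is harmonic. Therefore, for harmonic polynomials $h$ and $h'$,

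$$
\mu(\nabla\mathcal Sh\cdot\nabla\mathcal Sh')=0. \tag{B.1}
$$

By bilinearity, $h$ and $h'$ may be complex-valued.

**Step 2: $\mu^{\rm out}$ is supported on $\Gamma$.** Let $A$ be the unbounded component of the complement of $\overline D\cup\operatorname{supp}\mu^{\rm out}$. By the Runge–Walsh theorem, (B.1) holds for all $h$ and $h'$ that are harmonic near $\mathbb R^d\setminus A$.

Suppose $A\ne\mathbb R^d\setminus\overline D$. The latter set is connected, so $\partial A$ has a point outside $\overline D$. Hence some point of $A$ is closer to $\operatorname{supp}\mu^{\rm out}$ than to $\overline D$. After a similarity transformation, we may assume that

- $B(0,1)\subset A$,
- a unit vector $e$ lies in $\operatorname{supp}\mu^{\rm out}$, and
- $\overline D$ does not meet $\overline{B(0,R)}$ for some $R>1$.

Take a smooth cutoff $\chi$ that equals one on $B(0,R)$ and vanishes near $\overline D$. Put $x^*:=x/|x|^2$. Fix a unit vector $e'\perp e$ and a number $\xi\in\mathbb R$. For $\Lambda>|\xi|$, the Kelvin transforms

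$$
h_\pm(x):=|x|^{2-d}\exp\Bigl(\tfrac12(\Lambda\pm\xi)(e\pm ie')\cdot x^*\Bigr)
$$

are harmonic away from the origin.

We have $e\cdot x^*\le1$ on the support of $\mu$, and $e\cdot x^*\le1/R$ outside $B(0,R)$, in particular on $\overline D$. Fix $\theta$ with $(1+1/R)/2<\theta<1$. In (B.1), every term that contains $\tilde h_\pm$ or the factor $1-\chi$ is then $O(e^{\theta\Lambda})$ as $\Lambda\to\infty$. Since $2\nabla h_+\cdot\nabla h_-=\Delta(h_+h_-)$, we obtain

$$
\bigl\langle F,\ e^{\Lambda e\cdot x^*+i\xi e'\cdot x^*}\bigr\rangle=O(e^{\theta\Lambda}).
$$

Here $F$ is the image under $x\mapsto x^*$ of the compactly supported distribution $|x|^{4-2d}\Delta(\chi\mu^{\rm out})$.

For a non-zero compactly supported distribution $f$ on $\mathbb R$, the Paley–Wiener and Phragmén–Lindelöf theorems give

$$
\limsup_{\Lambda\to\infty}\Lambda^{-1}\log|\langle f,e^{\Lambda\,\cdot}\rangle|=\max\operatorname{supp}f.
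$$

Apply this to each partial Fourier transform of $F$ in the directions orthogonal to $e$. It follows that $F=0$ in $\{e\cdot x^*>\theta\}$. Thus $\mu^{\rm out}$ is a harmonic function near $e$. It vanishes in the unit ball, and so in a neighbourhood of $e$. This contradicts $e\in\operatorname{supp}\mu^{\rm out}$.

**Step 3: reduction to one inclusion.** On $\Gamma$, the trace $g^{\rm out}$ is a linear combination of $g^{\rm in}$ and $Tg$. By Step 2, we may therefore write

$$
\mu(g)=\int_{\overline D}g^{\rm in}\,d\mu_0+\int_\Gamma Tg\,d\mu_1.
$$

Define the matrix-valued measure $H:=\mu_0I+\mu_1(I-2\nu\otimes\nu)$.

Given a harmonic polynomial $v$, let $f$ be the decaying solution of $t\Delta f=-\operatorname{div}((\sigma-t)\nabla v)$. It is a single-layer potential with smooth density. Thus $h:=v-f$ is harmonic in $D$ and smooth on $\overline D$. Moreover $\tilde h=f$, so $\mathcal Sh=v$ in $D$.

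This $h$ is a $C^2(\overline D)$ limit of harmonic polynomials. To see this, extend it to a test function on $\mathbb R^d$. The Laplacian of the extension vanishes to infinite order on $\overline D$. Cut this Laplacian off near $\overline D$, convolve with the fundamental solution, and apply the Runge–Walsh theorem.

From (B.1) and (3.2), we now get

$$
\int\nabla v\cdot H\nabla v'=0 \tag{B.2}
$$

for harmonic polynomials, and hence for all $v$ and $v'$ harmonic near $\overline D$. These functions may vanish near all but one inclusion. We may therefore assume that $D=D_i$.

**Step 4: the plane.** In (B.2), take $v$ a holomorphic and $v'$ an antiholomorphic polynomial. The term with $\mu_1$ vanishes identically, and the Stone–Weierstrass theorem gives $\mu_0=0$.

Next take $v$ holomorphic and $v'=x_1+ix_2$. Regarding $\nu$ as a complex number, we get $\int f\nu^2d\mu_1=0$ for all holomorphic polynomials $f$. By Mergelyan's theorem, this extends to all $f\in C(\overline D)$ that are holomorphic in $D$.

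We have $\nu\circ\psi=e^{i\theta}\psi'/|\psi'|$. Choose $f$ with boundary values $f\circ\psi=e^{in\theta}/\psi'^2$, where $n\ge0$. This shows that the pull-back of $\mu_1$ to the circle, divided by $|\psi'|^2$, has no Fourier modes of order two or higher. Being real, it equals $p\,d\theta$ for a trigonometric polynomial $p$ of degree at most one. Hence $\mu=\ell_p$.

**Step 5: higher dimensions.** Let $\xi\in\mathbb R^d\setminus\{0\}$ and $e:=\xi/|\xi|$, and let $e'\perp e$ be a unit vector. Insert the two functions $\exp\bigl(\frac12(-i\xi\pm|\xi|e')\cdot x\bigr)$ in (B.2). This gives

$$
e\cdot\widehat H(\xi)e+e'\cdot\widehat H(\xi)e'=0.
$$

As $e'$ is arbitrary,

$$
\widehat H=\widehat He\otimes e+e\otimes\widehat He-(e\cdot\widehat He)I.
$$

Let $X:=\Delta^{-1}\operatorname{div}H$. This is the convolution of $H$ with the gradient of the fundamental solution, so it is locally integrable and decays at infinity. The last identity says that

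$$
H=\nabla X+\nabla X^T-(\operatorname{div}X)I. \tag{B.3}
$$

Off $\Gamma$, the measure $H$ is a multiple of $I$. Hence $X$ is a conformal Killing field on each side of $\Gamma$. For $d\ge3$, such a field has the form

$$
X(x)=x_0+Qx+\gamma x+2(b\cdot x)x-|x|^2b,
$$

where $Q$ is skew-symmetric. By its decay, $X=0$ outside $\overline D$.

The part of (B.3) on $\Gamma$ therefore has the surface density $(X\cdot\nu)I-X\otimes\nu-\nu\otimes X$, where $X$ denotes the inner trace. Compare this with the definition of $H$. The mixed components show that $X$ is normal to $\Gamma$. The diagonal components show that $d\mu_1=(X\cdot\nu)\,dS$ and that $\mu_0$ has no mass on $\Gamma$. In $D$, we have $d\mu_0=-(1-2/d)\operatorname{div}X\,dx$. Thus $\mu=\ell_X$.

It remains to show that if $X\ne0$, then $X\cdot\nu\not\equiv0$ and $D$ is a ball. The tangential components of the Killing equation give

$$
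(X\cdot\nu)\,\mathrm{II}=\tfrac1d(\operatorname{div}X)\,I
$$

on the tangent spaces of $\Gamma$, where $\mathrm{II}$ is the second fundamental form.

Suppose that $X\cdot\nu=0$ on an open part of $\Gamma$. There $X=0$ and $\operatorname{div}X=0$. So $\nabla X$ is skew-symmetric and vanishes on tangent vectors, which forces $\nabla X=0$. Subtracting this equation at two distinct points $x$ and $x'$ shows that $b$ is both parallel and orthogonal to $x-x'$. Hence $b=0$, and then $X\equiv0$.

For $X\ne0$, we conclude that $X\cdot\nu\ne0$ on a dense subset of $\Gamma$. So $\Gamma$ is totally umbilic. Being compact and connected, it is a sphere. ∎
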